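\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\lin}{\mathcal L_N}
\newcommand{\tlin}{\widetilde{\mathcal L}_N}
\newcommand{\N}{\mathcal N}
\newcommand{\h}{\mathfrak h}
\newcommand{\St}{\mathcal S}
\newcommand{\eN}{\varepsilon_N}
\newcommand{\ch}{\mathsf c}

\title{Quantum fluctuations of open systems with collective operator-valued rates: sharp error bounds, and long times near stable fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study $N$ finite-dimensional particles under a GKS-Lindblad generator with an all-to-all Hamiltonian, collective jumps, and local jumps whose rates are functions of average operators. For $C^1$ rate functions we prove that, on bounded time intervals, quantum fluctuations evolve asymptotically by a Gaussian map. The initial state only needs to have fluctuations with bounded second moments. For $C^{1,\theta}$ rate functions the error is $O(N^{-\theta/2})$, which is optimal, while Lipschitz ones can give non-Gaussian limits. The error $O(N^{-1/2})$ holds for all times if the rate functions are $C^{1,1}$ and a linearly stable fixed point attracts all mean-field trajectories. It holds up to times $e^{cN}$ if they are real-analytic and the given trajectory converges to a linearly stable fixed point. For $C^{2,1}$ rate functions we obtain a Berry--Esseen bound in the same regimes, provided that the time and the noise on the observable are bounded away from zero. The drift of the Gaussian map contains a term that is missing from the earlier formula. As an application, we consider the one-pattern quantum Hopfield network at nonzero transverse field and sufficiently low temperature. For large $N$, product states in the retrieval basin develop entanglement between the two halves of the network, and keep it for an exponentially long time.

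\section{Introduction}

Open quantum systems with all-to-all couplings are among the few dissipative many-body models whose thermodynamic limit can be controlled. At the macroscopic scale, averages of single-particle operators obey nonlinear mean-field equations. This has been proved in many settings \cite{AM,DW,CL,Carollo26}, including local transitions with rates that are operator-valued functions of the averages \cite{FMLC}. For constant rates there are also relative-entropy bounds on finite time intervals \cite{AC,GLW}.

Collective quantum correlations appear at the mesoscopic scale, which is described by fluctuation operators \cite{GVV}. Benatti, Carollo, Floreanini and Narnhofer \cite{BCFN} showed that these evolve by a Gaussian map when the dissipation is collective. The work closest to ours is that of Fiorelli \cite{Fiorelli}, whose Theorem 2 gives such a map for operator-valued rates. Both results are limits at fixed time, with no error bound. The second one assumes entire rate functions, and this excludes the Glauber rates of the quantum Hopfield model of Ref.~\cite{Rotondo}. Moreover, applications usually concern the covariance matrix at long times, and a fixed-time limit does not tell for how long it describes a finite system.

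More is known in neighbouring settings. Classical density-dependent jump processes obey a central limit theorem for $C^1$ rates \cite{Kurtz}, and there are long-time results for classical systems near stable equilibria \cite{Barbour,BS,CC}. On finite time intervals there are central limit theorems for closed bosonic systems \cite{BKS}, with rates \cite{BSS}, bounds on correlations \cite{PPS}, and a central limit theorem for monitored particles \cite{Kar}. We are not aware of a quantitative, long-time fluctuation theorem for mean-field Lindblad dynamics, even with constant rates.

In this work we prove such a theorem, for a class of generators that contains those of Refs.~\cite{BCFN,Fiorelli}. Theorem~\ref{thm:main} compares the exact dynamics with a Gaussian map in a weighted operator norm. It thus requires neither permutation invariance nor Gaussianity of the initial state. On bounded time intervals it needs only $C^1$ rate functions, and it gives the optimal error $N^{-\theta/2}$ for $C^{1,\theta}$ ones. The error $N^{-1/2}$ holds for all times in the presence of a linearly stable global attractor ($C^{1,1}$ rate functions), and for exponentially long times in the basin of any linearly stable fixed point (real-analytic rate functions). Theorem~\ref{thm:BE} gives the same order for distribution functions, assuming $C^{2,1}$ rate functions, and time and noise bounded away from zero.

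Our Gaussian map differs from that of Ref.~\cite{Fiorelli}, whose drift omits the derivative of the rates. We also reach a different physical conclusion. Ref.~\cite{Fiorelli} finds no mesoscopic entanglement in the one-pattern quantum Hopfield network. Theorem~\ref{thm:ent} shows that it is present in the retrieval phase, for any nonzero transverse field and low enough temperature.

Sections~\ref{sec:model} and~\ref{sec:gen} introduce the observables and the generators. Section~\ref{sec:macro} contains the estimates at the macroscopic scale. Section~\ref{sec:meso} states and proves the main theorems and discusses their sharpness. The Hopfield network is treated in Section~\ref{sec:hop}. The lemmas and Propositions~\ref{prop:long} and~\ref{prop:weyl} are proved in Appendix~\ref{app:A}, and the computations for the network are in Appendix~\ref{app:B}.

\section{Many-body system and collective operators}\label{sec:model}

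\subsection{Average operators}
The observables of $N$ particles form the algebra $\mathcal A_N=M_d(\mathbb C)^{\otimes N}$. For $x\in M_d(\mathbb C)$, let $x^{(k)}$ be its copy on the $k$th particle, and set
\[
S(x)=\sum_{k=1}^N x^{(k)},\qquad m(x)=S(x)/N .
\]
We write $\St$ for the set of states on $M_d(\mathbb C)$, and $\h$ for the real space of traceless Hermitian matrices. We identify $\h$ with the Hermitian matrices modulo the identity, and fix a basis $\{e_\alpha\}$ of it. The letters $C,c$ denote positive constants that do not depend on $N$ and may change from line to line. For operators, $O(\cdot)$ refers to the operator norm.

\subsection{Fluctuation operators}
Given $\rho\in\St$, define
\[
F_\rho(x)=\sqrt N\,\bigl(m(x)-\rho(x)\bigr),\qquad \N_\rho=1+\sum_\alpha F_\rho(e_\alpha)^2,
\]
and, for $x\in\h$, the local exponential $W_\rho(x)=e^{iF_\rho(x)}$. Errors will be measured in the norm
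\[
\|A\|_\rho=\|\N_\rho^{-1/2}A\,\N_\rho^{-1/2}\| .
\]
Every state $\omega$ on $\mathcal A_N$ satisfies $|\omega(A)|\le\omega(\N_\rho)\|A\|_\rho$. The factor $\omega(\N_\rho)$ is bounded in $N$ for $\omega=\rho^{\otimes N}$, and for translation-invariant states with marginal $\rho$ and summable correlations. A change of basis replaces $\N_\rho$ by an operator between $c\N_\rho$ and $C\N_\rho$, and so gives an equivalent norm. We drop the index $\rho$ when it is clear.

For fixed $x\in\h$ and $|u|\le1$, let $\tau_u(A)=W(ux)AW(-ux)$. Then $\tau_u(a^{(k)})=a_u^{(k)}$, with $a_u=e^{iux/\sqrt N}ae^{-iux/\sqrt N}$, and
\begin{equation}\label{eq:shift}
\tau_u(F(a))=F(a_u)+\sqrt N\rho(a_u-a),\qquad \sqrt N\|a_u-a\|\le2\|x\|\,\|a\| .
\end{equation}

\begin{lemma}\label{lem:weight}
The following hold uniformly in $\rho,\rho'\in\St$.
\begin{enumerate}
\item[i)] $\|F(x)\N^{-1/2}\|+\|\N^{1/2}F(x)\N^{-1}\|\le C\|x\|$ for $x\in M_d(\mathbb C)$.
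\item[ii)] $\|\N^{1/2}W(x)\N^{-1/2}\|\le C(1+\|x\|)$ for $x\in\h$.
\item[iii)] If $\Lambda$ is a positive map with $\Lambda[\N_\rho]\le a\N_{\rho'}$, then $\|\Lambda[A]\|_{\rho'}\le2a\|A\|_\rho$.
\end{enumerate}
\end{lemma}

\section{Dynamical generators}\label{sec:gen}

Observables evolve with the GKS-Lindblad generator
\begin{gather*}
\lin[A]=i[H,A]+\sum_J\Bigl(J^\dagger AJ-\tfrac12\{J^\dagger J,A\}\Bigr),\\
H=S(h_0)+N\sum_{\alpha,\alpha'}h_{\alpha\alpha'}\,m(e_\alpha)m(e_{\alpha'}),
\end{gather*}
where $h_0$ and $(h_{\alpha\alpha'})$ are Hermitian. The sum runs over the local and the collective jump operators,
\begin{equation}\label{eq:jumps}
J_\ell^k=j_\ell^{(k)}\,\Gamma_\ell(m(b_\ell))\quad(k=1,\dots,N),\qquad J_\mu=\sqrt N\,m(l_\mu).
\end{equation}
The indices $\ell,\mu$ range over fixed finite sets, and $j_\ell$, $l_\mu$ and $b_\ell=b_\ell^\dagger$ are fixed matrices. The first family is that of Refs.~\cite{FMLC,Fiorelli}, and the second is that of Ref.~\cite{BCFN}. We call the $\Gamma_\ell$ \emph{rate functions}; the transition rates are their squares.

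\begin{assumption}\label{ass}
Each $\Gamma_\ell$ is real-valued and of class $C^1$ in a neighbourhood of the convex hull $I_\ell$ of the spectrum of $b_\ell$.
\end{assumption}

This assumption is always in force, unless we say otherwise. Further regularity ($C^{1,\theta}$, $C^{2,1}$, real-analytic) also refers to a neighbourhood of $I_\ell$. After multiplying by a smooth cutoff equal to one near $I_\ell$, we regard $\Gamma_\ell$ as a compactly supported function on $\mathbb R$. Let $w$ be a concave modulus of continuity for all the $\Gamma_\ell'$, with $w(r)\ge r$, and put
\[
\eN=w(N^{-1/2}) .
\]
Then $\eN\to0$. For $C^{1,\theta}$ rate functions, $0<\theta\le1$, we take $w(r)=C(r^\theta+r)$, so that $\eN=O(N^{-\theta/2})$.

The power series of Refs.~\cite{FMLC,Fiorelli} can be replaced by an exact finite-difference formula, based on the familiar decomposition into Bohr frequencies. For a Hermitian matrix $b$ with spectral projections $\pi_\lambda$, write $x=\sum_\nu x_\nu$, where $x_\nu=\sum_{\lambda-\lambda'=\nu}\pi_\lambda x\pi_{\lambda'}$. Note that $\sum_\nu\nu x_\nu=[b,x]$.

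\begin{lemma}\label{lem:diff}
For any function $g$ on $\mathbb R$,
\begin{equation}\label{eq:diff}
[S(x),g(m(b))]=-\sum_\nu m(x_\nu)\,g_\nu(m(b)),\qquad g_\nu(r)=N\bigl(g(r+\nu/N)-g(r)\bigr).
\end{equation}
This commutator is $O(1)$ if $g$ is Lipschitz, and $[S(y),[S(x),g(m(b))]]=O(1)$ if $g$ is $C^{1,1}$.
\end{lemma}

In particular, the last term of the product rule is small on average operators:
\begin{equation}\label{eq:leibniz}
\begin{gathered}
\lin[AB]=\lin[A]B+A\lin[B]+\sum_J[J^\dagger,A][B,J],\\
\sum_J\|[m(x),J]\|^2\le C\|x\|^2/N .
\end{gathered}
\end{equation}

\section{Dynamics at the macroscopic scale}\label{sec:macro}

\subsection{Mean-field equation and its linearization}
Let $\mathcal D_\ell x=j_\ell^\dagger xj_\ell-\frac12\{j_\ell^\dagger j_\ell,x\}$ and
\[
h_\rho=h_0+2\sum_{\alpha,\alpha'}\mathrm{Re}(h_{\alpha\alpha'})\rho(e_{\alpha'})e_\alpha+\frac i2\sum_\mu\bigl(\rho(l_\mu^\dagger)l_\mu-\rho(l_\mu)l_\mu^\dagger\bigr).
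\]
The mean-field equation is
\begin{equation}\label{eq:mf}
\dot\rho_t=f_{\rho_t},\qquad f_\rho(x)=\rho(i[h_\rho,x])+\sum_\ell\Gamma_\ell^2(\rho(b_\ell))\,\rho(\mathcal D_\ell x).
\end{equation}
The vector field is $C^1$. A local solution also solves a linear, time-dependent GKS-Lindblad equation. Hence solutions that start in $\St$ stay in $\St$ and exist for all $t\ge0$.

Modulo the identity, $h_\rho=\sum_\alpha\rho(\hat b_\alpha)e_\alpha$ for some Hermitian matrices $\hat b_\alpha$. Let $(\gamma_p,b_p,\mathcal M_p)$ run over the triples $(r\mapsto r,\hat b_\alpha,i[e_\alpha,\cdot])$ and $(\Gamma_\ell^2,b_\ell,\mathcal D_\ell)$. Then $f_\rho(x)=\sum_p\gamma_p(\rho(b_p))\rho(\mathcal M_px)$. The transpose of the Jacobian of $f$ is the map $Q_\rho:\h\to\h$,
\begin{equation}\label{eq:Q}
Q_\rho x=\sum_p\Bigl(\gamma_p(\rho(b_p))\,\mathcal M_px+\gamma_p'(\rho(b_p))\,\rho(\mathcal M_px)\,b_p\Bigr).
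\end{equation}
From now on we fix a solution $\rho_t$, and abbreviate the index $\rho_t$ to $t$, as in $F_t$, $W_t$, $\N_t$, $Q_t$, $\|\cdot\|_t$. For $s\le t$, the propagator $X_{s,t}$ on $\h$ is defined by
\[
\partial_sX_{s,t}=-Q_sX_{s,t},\qquad X_{t,t}=1 .
\]

The operator $\lin[m(x)]$ contains second differences of the rate functions, which can be too large under Assumption~\ref{ass} alone. It turns out that they come from a \emph{bounded} Hamiltonian, which we subtract. We set $K=0$ if all the $\Gamma_\ell$ are $C^{1,1}$, and otherwise
\[
K=\frac i4\sum_\ell\bigl[S(j_\ell^\dagger j_\ell),\Gamma_\ell^2(m(b_\ell))\bigr].
\]
In both cases $\tlin=\lin-i[K,\cdot]$ is a GKS-Lindblad generator with jump operators \eqref{eq:jumps}.

\begin{lemma}\label{lem:avg}
$\tlin[m(x)]=\sum_p\gamma_p(m(b_p))\,m(\mathcal M_px)+O(\|x\|/N)$.
\end{lemma}

For $x\in\h$, define the Hermitian operators $U_t(x)$ and $R_t(x)$ by
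\begin{equation}\label{eq:R}
U_t(x)=(\partial_t+\tlin)[F_t(x)]=F_t(Q_tx)+R_t(x).
\end{equation}
The constants in the next two lemmas do not depend on the trajectory.

\begin{lemma}\label{lem:rem}
Let $\|x\|\le1$.
\begin{enumerate}
\item[i)] $\|R_t(x)\|_t\le C\eN$, $\ \|U_t(x)\N_t^{-1/2}\|\le C$, and $\|[F_t(e_\alpha),U_t(x)]\|\le C$.
\item[ii)] For $C^{1,1}$ rate functions, $R_t(x)^2\le C\N_t^2/N$.
\item[iii)] For $C^{2,1}$ rate functions, $\sqrt NR_t(x)$ is, up to $O(1)$, the sum of a bounded number of terms $F_t(a)\,g(m(a))\,F_t(a')$. Here $a,a'$ are Hermitian, and $\|a\|$, $\|a'\|$, $\sup|g|$ and the Lipschitz constant of $g$ are at most $C$.
\end{enumerate}
\end{lemma}

Set $V_t=(\N_t-1)/N=\sum_\alpha(m(e_\alpha)-\rho_t(e_\alpha))^2$. Its expectation is the cost function of Refs.~\cite{CL,FMLC}, and the first bound below is an operator form of their Gronwall estimate.

\begin{lemma}\label{lem:gron}
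For $s,t\ge0$ we have $e^{s\tlin}[\N_{t+s}]\le e^{Cs}\N_t$. For $C^{1,1}$ rate functions we also have $e^{s\lin}[V_{t+s}^2]\le e^{Cs}(V_t^2+1/N)$.
\end{lemma}

\subsection{Long times}
A state $\rho_*\in\St$ is a \emph{stable fixed point} if $f_{\rho_*}=0$ and all eigenvalues of $Q_{\rho_*}$ have negative real part.

\begin{definition}\label{def:reg}
We consider three regimes, each with its range of \emph{admissible times}.
\begin{enumerate}
\item[(A)] No further hypothesis is made, and $0\le t\le T$ for a fixed $T<\infty$.
\item[(B)] The rate functions are $C^{1,1}$, all solutions of \eqref{eq:mf} in $\St$ converge to one stable fixed point $\rho_*$, and $0\le t<\infty$.
\item[(C)] The rate functions are real-analytic, the given solution $\rho_t$ converges to a stable fixed point $\rho_*$, and $0\le t\le e^{c_*N}$. Here $c_*>0$ is a sufficiently small constant, depending on the generator and on $\rho_0$.
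\end{enumerate}
\end{definition}

Regime (C) allows any number of other attractors. In (B) and (C) we have $\tlin=\lin$. From now on, constants may depend on the generator, on $\rho_0$ and, in (A), on $T$. They do not depend on the admissible time.

\begin{proposition}\label{prop:long}
In each regime, for admissible $t$ and $0\le s\le t$,
\[
e^{t\tlin}[\N_t]\le C\N_0,\qquad \|X_{s,t}\|\le Ce^{-c(t-s)} .
\]
In regime (B), every stationary state $\omega$ of $\lin$ satisfies $\omega(\N_{\rho_*})\le C$.
\end{proposition}

\section{Dynamics at the mesoscopic scale}\label{sec:meso}

\subsection{The Gaussian map}
The noise is described by the nonnegative quadratic form on $\h$
\begin{equation}\label{eq:D}
\begin{gathered}
D_\rho(x)=\sum_\ell\rho(k_\ell^\dagger k_\ell)+\sum_\mu|\rho([x,l_\mu])|^2,\\
k_\ell=\Gamma_\ell(\rho(b_\ell))\,i[x,j_\ell]+\Gamma_\ell'(\rho(b_\ell))\,\rho(i[x,b_\ell])\,j_\ell .
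\end{gathered}
\end{equation}
We set $Y_{s,t}(x)=\int_s^tD_u(X_{u,t}x)\,du$. The next result describes how the generator acts on local exponentials.

\begin{proposition}\label{prop:weyl}
There are operators $\zeta_s(y)$, $y\in\h$, such that every solution of $\dot x_s=-Q_sx_s$ satisfies
\begin{equation}\label{eq:zeta}
\Bigl(\frac d{ds}+\tlin\Bigr)[W_s(x_s)]=-\tfrac12D_s(x_s)W_s(x_s)+\zeta_s(x_s).
\end{equation}
With $r=\|y\|$, they obey the following bounds.
\begin{enumerate}
\item[i)] $\|\zeta_s(y)\|_s\le C\eN\,r(1+r)^2$.
\item[ii)] Suppose that the rate functions are $C^{2,1}$. For a state $\varphi$ on $\mathcal A_N$, put $\chi(y)=\varphi(W_s(y))$ and $\chi^1(y)=\max_{\alpha,\pm}|\varphi(F_s(e_\alpha)W_s(\pm y))|$. Then
\[
|\varphi(\zeta_s(y))|\le\frac C{\sqrt N}\Bigl[r^3|\chi(y)|+r^2\chi^1(y)+\varphi(\N_s)\Bigl(r+\frac{r^3}{\sqrt N}\Bigr)\Bigr].
\]
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:main}
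In each regime of Definition~\ref{def:reg}, for all $N$, all admissible $t$ and all $x\in\h$,
\begin{equation}\label{eq:main}
\Bigl\|e^{t\lin}[W_t(x)]-e^{-\frac12Y_{0,t}(x)}\,W_0(X_{0,t}x)\Bigr\|_0\le C\eN(1+\|x\|)^3 .
\end{equation}
Here $\eN\to0$ for $C^1$ rate functions, $\eN=O(N^{-\theta/2})$ for $C^{1,\theta}$ rate functions, and $\eN=O(N^{-1/2})$ in regimes (B) and (C).
\end{theorem}

\begin{proof}
We interpolate between the two evolutions as in Refs.~\cite{BCFN,Fiorelli}. Put $x_s=X_{s,t}x$. Differentiating $e^{-Y_{s,t}(x)/2}e^{s\tlin}[W_s(x_s)]$ in $s$ and using \eqref{eq:zeta}, we get
\begin{equation}\label{eq:duhamel}
e^{t\tlin}[W_t(x)]-e^{-\frac12Y_{0,t}(x)}W_0(x_0)=\int_0^te^{-\frac12Y_{s,t}(x)}\,e^{s\tlin}[\zeta_s(x_s)]\,ds .
\end{equation}
By Lemma~\ref{lem:weight} iii) and Propositions~\ref{prop:long} and~\ref{prop:weyl},
\begin{equation}\label{eq:int}
\int_0^t\bigl\|e^{s\tlin}[\zeta_s(x_s)]\bigr\|_0\,ds\le C\eN\|x\|(1+\|x\|)^2\int_0^te^{-c(t-s)}ds .
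\end{equation}
This proves the theorem when $K=0$.

If $K\ne0$ we are in regime (A), and we use
\[
(e^{t\lin}-e^{t\tlin})[W_t(x)]=\int_0^te^{s\tlin}\bigl[\,i[K,A_s]\,\bigr]ds,\qquad A_s=e^{(t-s)\lin}[W_t(x)] .
\]
By \eqref{eq:K} in the Appendix, there are scalars $\bar K_s$ such that $(K-\bar K_s)\N_s^{-1/2}$ and $\N_s^{-1/2}(K-\bar K_s)$ are $O(\eN)$. Since $\|A_s\|\le1$, this gives $\|[K,A_s]\|_s\le C\eN$. By Lemma~\ref{lem:weight} iii) and Proposition~\ref{prop:long}, the integral has $\|\cdot\|_0$ norm at most $CT\eN$.
\end{proof}

By Lemma~\ref{lem:weight} ii), the difference in \eqref{eq:main} may be multiplied on both sides by fixed local exponentials. Theorem~\ref{thm:main} therefore yields the mesoscopic limit in the sense of Refs.~\cite{BCFN,Fiorelli}, for initial states with normal fluctuations. Those works center the fluctuations at the exact mean. For $C^{1,1}$ rate functions this makes no difference. Indeed, \eqref{eq:R} and the same interpolation give
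$\|e^{t\lin}[F_t(x)]-F_0(X_{0,t}x)\|_0\le C\|x\|N^{-1/2}$.

The drift \eqref{eq:Q} contains the term
\begin{equation}\label{eq:missing}
2\sum_\ell(\Gamma_\ell\Gamma_\ell')(\rho(b_\ell))\,\rho(\mathcal D_\ell x)\,b_\ell ,
\end{equation}
which is absent from the matrix $Q$ used in the proof and in the application of Theorem 2 of Ref.~\cite{Fiorelli}. It comes from $\sqrt N\,[\Gamma_\ell^2(m(b_\ell))-\Gamma_\ell^2(\rho_t(b_\ell))]$. This operator is treated there as negligible, but it is of the size of a fluctuation operator. Section~\ref{sec:hopmf} gives an example in which omitting \eqref{eq:missing} leads to the wrong variance.

\subsection{Distribution functions and stationary states}
For a state $\omega$ on $\mathcal A_N$, write $\omega_t=\omega\circ e^{t\lin}$. The \emph{law} of a Hermitian operator in a state is its spectral distribution. The \emph{Kolmogorov distance} between two laws is the supremum distance between their distribution functions.

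\begin{theorem}\label{thm:BE}
Consider any of the three regimes, suppose that the rate functions are $C^{2,1}$, and fix $\eta>0$. Let $t\ge\eta$ be admissible, and let $x\in\h$ satisfy $\|x\|=1$ and $D_t(x)\ge\eta$. Then, for every state $\omega$, the following two laws are at Kolmogorov distance at most $C_\eta\,\omega(\N_0)N^{-1/2}$:
\begin{itemize}
\item the law of $F_t(x)$ in $\omega_t$;
\item the law of $F_0(X_{0,t}x)$ in $\omega$, convolved with the centered Gaussian of variance $Y_{0,t}(x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants may depend on $\eta$. Put $M=\omega(\N_0)\ge1$ and $x_s=X_{s,t}x$. Define $\chi_s,\chi_s^1$ as in Proposition~\ref{prop:weyl}, with $\varphi=\omega_s$. By Proposition~\ref{prop:long}, $\omega_s(\N_s)\le CM$, and hence $\chi_s^1\le CM$.

Since $\dot\rho_s$ and $Q_s$ are bounded and $D$ is continuous, there is $\delta\in(0,\eta/2]$, independent of $t$ and $x$, with the following property. If $s\in[t-\delta,t]$, $s'\in[s-\delta,s]$ and $\|y-x_s\|\le\delta$, then
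\[
\|X_{s',s}y\|\le2,\qquad D_{s'}(X_{s',s}y)\ge\eta/2 .
\]
We consider frequencies $1\le\lambda\le L=\epsilon_0\sqrt N$, where $\epsilon_0$ is a small constant. We may assume that $L\ge1$, as otherwise the claim is trivial.

\emph{Decay of $\chi_s$.} For $s,y$ as above, let $h(s')=\chi_{s'}(\lambda X_{s',s}y)$. By \eqref{eq:zeta} and Proposition~\ref{prop:weyl} ii), almost everywhere on $[s-\delta,s]$,
\[
\frac{d|h|}{ds'}\le-\Bigl(\frac\eta4-C\epsilon_0\Bigr)\lambda^2|h|+\frac{CM\lambda^2}{\sqrt N}.
\]
Taking $C\epsilon_0\le\eta/8$ and integrating, we find
\begin{equation}\label{eq:decay}
|\chi_s(\pm\lambda y)|\le CM\vartheta^2,\qquad \vartheta=e^{-\eta\delta\lambda^2/16}+N^{-1/4}.
\end{equation}

\emph{Decay of $\chi_s^1$.} Let $\psi(u)=\omega_s(W_s(ue_\alpha)W_s(\pm\lambda x_s))$. Lemma~\ref{lem:weight} gives $|\psi''(u)|\le CM\lambda$ for $|u|\le1$. Local exponentials are, up to phases, tensor powers of elements of $SU(d)$, and the logarithm is Lipschitz near the identity of this group. So, for small $\epsilon_0$, the product in $\psi(u)$ equals $W_s(\pm\lambda y)$ up to a phase, with $\|y-x_s\|\le C|u|/\lambda$. Choose $u=c\,\vartheta\lambda^{-1/2}$, with $c$ so small that $u\le1$ and \eqref{eq:decay} applies. By Taylor's formula,
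\[
|\psi'(0)|\le\frac{|\psi(u)|+|\psi(0)|}u+CM\lambda u\le CM\vartheta\sqrt\lambda .
\]
Thus $\chi_s^1(\lambda x_s)\le CM\vartheta\sqrt\lambda$.

\emph{Conclusion.} Insert both bounds in Proposition~\ref{prop:weyl} ii). For $s\in[t-\delta,t]$ we obtain
\[
|\omega_s(\zeta_s(\lambda x_s))|\le\frac{CM}{\sqrt N}\,\lambda^2q(\lambda),\qquad q(\lambda)=\lambda^{-1}+(\lambda/\sqrt N)^{1/2}.
\]
The difference $E(\lambda)$ of the two characteristic functions is the expectation in $\omega$ of \eqref{eq:duhamel}, with $\lambda x$ in place of $x$. Moreover $Y_{s,t}(\lambda x)\ge\frac12\eta\lambda^2\min(t-s,\delta)$. Hence the interval $[t-\delta,t]$ contributes at most $CMN^{-1/2}q(\lambda)$. By \eqref{eq:int}, the rest contributes at most $CMN^{-1/2}\lambda^3e^{-\eta\delta\lambda^2/4}$. It follows that $|E(\lambda)|\le CMN^{-1/2}q(\lambda)$ on $[1,L]$. On $[0,1]$, \eqref{eq:int} gives $|E(\lambda)|\le CMN^{-1/2}\lambda$.

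Esseen's inequality \cite[Section XVI.3]{Feller} bounds the Kolmogorov distance by
\[
\frac2\pi\int_0^L\frac{|E(\lambda)|}\lambda\,d\lambda+\frac{24B}{\pi L},
\]
where $B$ bounds the density of the second law. Here $B\le C$, because $Y_{0,t}(x)\ge\eta\delta/2$. Since $\int_1^Lq(\lambda)\lambda^{-1}d\lambda\le C$, the theorem follows.
\end{proof}

In regimes (B) and (C) we have $X_{0,t}\to0$ as $t\to\infty$ and, by dominated convergence,
\begin{equation}\label{eq:Sigma}
Y_{0,t}(x)\to\Sigma_*(x)=\int_0^\infty D_{\rho_*}(e^{uQ_{\rho_*}}x)\,du .
\end{equation}

\begin{corollary}\label{cor}
In regime (B), every stationary state $\omega$ of $\lin$ satisfies
\[
\bigl|\omega(W_{\rho_*}(x))-e^{-\Sigma_*(x)/2}\bigr|\le C(1+\|x\|)^3N^{-1/2}.
\]
If the rate functions are $C^{2,1}$ and $D_{\rho_*}(x)>0$, the law of $F_{\rho_*}(x)$ in $\omega$ is within Kolmogorov distance $C_xN^{-1/2}$ of the centered Gaussian of variance $\Sigma_*(x)$.
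\end{corollary}

\begin{proof}
Take $\rho_0=\rho_*$, so that $\omega(\N_0)\le C$ by Proposition~\ref{prop:long}. Then let $t\to\infty$ at fixed $N$ in Theorems~\ref{thm:main} and~\ref{thm:BE}.
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
For each $\theta\in(0,1]$ there is a generator with a $C^{1,\theta}$ rate function for which, at some fixed $\rho_0,t,x$, the left-hand side of \eqref{eq:main} is at least $cN^{-\theta/2}$ for large $N$. There is also a generator with a Lipschitz rate function under which a product state develops a non-Gaussian limit law for a fluctuation operator.
\end{proposition}

\begin{proof}
Let each particle consist of two qubits. Take $H=0$ and a single family of local jumps, with
\[
b=\sigma_z\otimes1,\qquad j=1\otimes\sigma_-,\qquad\Gamma(r)=(1+|r|^{1+\theta})^{1/2},\qquad0\le\theta\le1 .
\]
Let $\omega=\rho_0^{\otimes N}$, where in $\rho_0$ the first qubit is maximally mixed and the second is up. Take $x=1\otimes\sigma_z/2$ and $t=\ln2$.

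The observable $\Delta=m(b)$ is conserved, and $\sqrt N\Delta$ converges, with all moments, to a standard Gaussian variable $\mathsf g$. Given $\Delta$, the second qubits at time $t$ are independent, and each is up with probability $p=\frac12\exp(-t|\Delta|^{1+\theta})$. The conditional expectation of $W_t(x)$ is
\[
e^{i\sqrt N(p-1/2)}\Bigl[e^{-ip/\sqrt N}\bigl(1-p+pe^{i/\sqrt N}\bigr)\Bigr]^N .
\]
The bracket has modulus at most one, and its derivative in $p$ is $O(1/N)$. Its $N$th power is thus $\cos^N(1/(2\sqrt N))+O(|p-\frac12|)$. For $\theta>0$ it follows that
\[
N^{\theta/2}\,\mathrm{Im}\,\omega_t(W_t(x))\to-\tfrac t2\,e^{-1/8}\,\mathbb E|\mathsf g|^{1+\theta}\ne0 .
\]
On the other hand, $X_{0,t}x=e^{-t}x$ and $\omega(W_0(e^{-t}x))=1$, so the Gaussian map gives a real value. For $\theta=0$, the conditional central limit theorem shows that $F_t(x)$ converges in law to $\frac12(\mathsf g'-t|\mathsf g|)$, with $\mathsf g'$ an independent copy of $\mathsf g$. This law has a nonzero third cumulant.
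\end{proof}

The order $N^{-1/2}$ is also optimal in regimes (B), (C) and in Theorem~\ref{thm:BE}. To see this, take qubits that start up and decay independently at unit rate. Then $F_t(\sigma_z)$ is a rescaled binomial variable. It has atoms of order $N^{-1/2}$ and, for $t\ne0,\ln2$, its characteristic function has an imaginary part of that order. The exponential time scale in (C) is discussed in the next section.

\section{Application to the quantum Hopfield network}\label{sec:hop}

\subsection{Model and mean-field regimes}\label{sec:hopmf}
We consider the network of Ref.~\cite{Fiorelli} with one stored pattern $\xi\in\{\pm1\}^N$. Conjugation by $\sigma_x$ on the sites with $\xi_k=-1$, which does not affect entanglement, brings it to the form
\begin{equation}\label{eq:hop}
H=\Omega S(\sigma_x),\qquad J_\pm^k=\sigma_\pm^{(k)}\,e^{\pm\beta m(\sigma_z)/2}/\sqrt2 .
\end{equation}
Here $\Omega$ is the transverse field, $\beta$ is the inverse temperature, and $m(\sigma_z)$ is the overlap with the pattern. The Glauber rate functions of Ref.~\cite{Rotondo} are real-analytic, so that Theorems~\ref{thm:main} and~\ref{thm:BE} cover them too, but we keep to \eqref{eq:hop}. With $m_a=\rho_t(\sigma_a)$ and $\ch=\cosh\beta m_z$, Eq.~\eqref{eq:mf} reads
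\begin{equation}\label{eq:hopmf}
\dot m_x=-\tfrac\ch2m_x,\qquad\dot m_y=-2\Omega m_z-\tfrac\ch2m_y,\qquad\dot m_z=2\Omega m_y-\ch\,(m_z-\tanh\beta m_z).
\end{equation}

For $0<\beta<1$ and any $\Omega$, we have $\frac d{dt}|\vec m|^2\le-\min(1,2-2\beta)|\vec m|^2$. We are then in regime (B), and Corollary~\ref{cor} describes the stationary states. At $\Omega=0$ one finds $Q_{\rho_*}\sigma_z=-(1-\beta)\sigma_z$ and $D_{\rho_*}(\sigma_z)=2$. Hence $\Sigma_*(\sigma_z)=1/(1-\beta)$, the classical Curie--Weiss variance. Without the term \eqref{eq:missing}, the result would be $1$.

For $\Omega=0$ and $\beta>1$ there are two stable fixed points $\rho_\pm$, with opposite overlaps. This case shows that regime (C) cannot be extended beyond exponential times. Diagonal states evolve by a classical spin-flip chain, with rates between $e^{-\beta}/2$ and $e^\beta/2$. From any configuration, the chain is in the all-up configuration after unit time with probability at least $e^{-CN}$. By coupling, the states started from $\rho_+^{\otimes N}$ and $\rho_-^{\otimes N}$ differ by $o(1)$ in norm at time $e^{2CN}$. So \eqref{eq:main} cannot hold for both of them at that time.

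\subsection{Entanglement in the retrieval phase}

\begin{theorem}\label{thm:ent}
Fix $\Omega\ne0$. For all sufficiently large $\beta$, the model \eqref{eq:hop} has a stable fixed point $\rho_*$, with overlap larger than $1/2$, for which the following holds. Let $\rho_0$ lie in its basin of attraction, and let $\omega=\rho_0^{\otimes N}$. There are $t_*,N_*$ such that, for even $N\ge N_*$ and $t_*\le t\le e^{c_*N}$, the partial transpose of $\omega_t$ on any $N/2$ spins is not positive. In particular, the two halves are entangled.
\end{theorem}

For a balanced pattern, this applies to the two large spins of Ref.~\cite{Fiorelli}. The proof is a version, for bounded observables, of the usual arguments based on spin squeezing \cite{SDCZ} and on the uncertainty relation for the partial transpose \cite{Simon}.

\begin{proof}
In Appendix~\ref{app:B} we construct $\rho_*$ and show that its Bloch vector $\vec m$ has $m_x=0$ and satisfies
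\begin{equation}\label{eq:squeeze}
\Sigma:=\Sigma_*(\sigma_x)<|\vec m|^2 .
\end{equation}
Choose Pauli matrices $\sigma_1=\sigma_x,\sigma_2,\sigma_3$, with $\sigma_3$ along $\vec m$. We transpose in a basis in which $\sigma_1,\sigma_3$ are symmetric and $\sigma_2$ is antisymmetric. If the claim fails, there is a sequence of even $N\to\infty$ and admissible $t\to\infty$ along which a partial transpose $\omega'$ of $\omega_t$ is a state.

Let $F_1=F_t(\sigma_1)$ and $F_2=\sqrt N\,m(\sigma_2)$. The laws of $F_1$ and of $m(\sigma_3)$ are the same in $\omega'$ as in $\omega_t$. By Theorem~\ref{thm:main} and \eqref{eq:Sigma}, the first converges to the centered Gaussian of variance $\Sigma$. By Proposition~\ref{prop:long}, the second concentrates at $|\vec m|$. The transposition reverses the sign of $\sigma_2$ on half of the spins. Since $\omega_t$ is permutation invariant and $\omega_t(F_2^2)\ge0$,
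\[
\omega'(F_2^2)=1-\omega_t(\sigma_2^{(1)}\sigma_2^{(2)})\le1+\frac1{N-1}.
\]
For fixed real $\lambda$ we have $e^{i\lambda F_1}F_2e^{-i\lambda F_1}=F_2-2\lambda m(\sigma_3)+O(N^{-1/2})$, and therefore
\[
[F_2,\sin\lambda F_1]=-2i\lambda\,m(\sigma_3)\cos\lambda F_1+O(N^{-1/2}).
\]
Apply $|\omega'([A,B])|^2\le4\omega'(A^2)\omega'(B^2)$ to this commutator and pass to the limit. We obtain
\[
\lambda^2|\vec m|^2e^{-\lambda^2\Sigma}\le\tfrac12\bigl(1-e^{-2\lambda^2\Sigma}\bigr).
\]
Letting $\lambda\to0$ gives $|\vec m|^2\le\Sigma$, which contradicts \eqref{eq:squeeze}.
\end{proof}

\section{Conclusions}
For generators with collective operator-valued rates, the mesoscopic dynamics is the Gaussian map with drift \eqref{eq:Q} and noise \eqref{eq:D}. We have determined the order of its error in terms of the regularity of the rate functions. Under the stability and regularity hypotheses of regimes (B) and (C), the asymptotic covariance describes the finite system for all times, or for exponentially long times, after a transient. In the one-pattern Hopfield network with a transverse field, this reveals long-lived entanglement at low temperature.

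The long-time results need linear stability in all directions. They do not cover critical points, limit cycles, or the neutral directions produced by conservation laws. We also do not know whether analyticity can be weakened in regime (C).

\appendix

\section{Proofs of the lemmas and of Propositions \ref{prop:long} and \ref{prop:weyl}}\label{app:A}

\subsection{Lemmas \ref{lem:weight} and \ref{lem:diff}}
\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Write $F_\alpha=F(e_\alpha)$. Every $F(x)$ is a linear combination of the $F_\alpha$, and $F_\alpha^2\le\N$. This gives the first bound in i). Next, $F_\alpha=O(N^{1/2})$, commutators of these operators are $O(1)$, and double commutators are $O(N^{-1/2})$. Hence $[F_\alpha,[F_\alpha,\N]]=O(1)$, and
\[
\sum_\alpha F_\alpha\N F_\alpha=\N(\N-1)-\frac12\sum_\alpha[F_\alpha,[F_\alpha,\N]]\le C\N^2 .
\]
This gives the second bound. Eq.~\eqref{eq:shift} implies $W(x)^\dagger\N W(x)\le C(1+\|x\|)^2\N$, which is ii). For Hermitian $A$, the bound $\|A\|_\rho\le1$ is equivalent to $\pm A\le\N_\rho$. Splitting $A$ into its real and imaginary parts gives iii).
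\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
From $[b,x_\nu]=\nu x_\nu$ we get $m(b)S(x_\nu)=S(x_\nu)(m(b)+\nu/N)$. Hence $g(m(b))S(x_\nu)=S(x_\nu)g(m(b)+\nu/N)$, and summing over $\nu$ gives \eqref{eq:diff}. The sum has at most $d^2$ terms, with $\|x_\nu\|\le\|x\|$ and $|\nu|\le2\|b\|$. The functions $g_\nu(r)=\nu\int_0^1g'(r+u\nu/N)\,du$ are uniformly bounded if $g$ is Lipschitz. They are uniformly Lipschitz if $g$ is $C^{1,1}$, and then \eqref{eq:diff} can be applied a second time.
\end{proof}

We will use the following notation. For an operator $B$ and a scalar $\bar B$, we write $B\simeq\bar B$ if
\[
\|B\|+|\bar B|\le C,\qquad\|(B-\bar B)\N^{-1/2}\|+\|\N^{-1/2}(B-\bar B)\|\le C\eN .
\]
This relation is preserved by sums. It is preserved by products, because
\[
B_1B_2-\bar B_1\bar B_2=B_1(B_2-\bar B_2)+\bar B_2(B_1-\bar B_1)=(B_1-\bar B_1)B_2+\bar B_1(B_2-\bar B_2).
\]
For bounded $a$ we have $m(a)\simeq\rho(a)$. Let $b$ be bounded and Hermitian, and let $g$ be bounded with modulus of continuity $Cw$. Concavity gives $w(r/\sqrt N)\le(1+r)\eN$, so that $|g(m(b))-g(\rho(b))|^2\le C\eN^2(1+F(b)^2)$. Thus $g(m(b))\simeq g(\rho(b))$. In particular, \eqref{eq:diff} with $g=\Gamma_\ell^2$ shows that, uniformly in $\rho$,
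\begin{equation}\label{eq:K}
K\simeq\bar K_\rho\quad\text{for some scalar }\bar K_\rho .
\end{equation}

\subsection{Lemma \ref{lem:avg}}
Let $\|x\|\le1$. The Hamiltonian $H$ and the collective jumps contribute
\begin{multline*}
m(i[h_0,x])+\sum_{\alpha,\alpha'}h_{\alpha\alpha'}\Bigl(m(i[e_\alpha,x])m(e_{\alpha'})+m(e_\alpha)m(i[e_{\alpha'},x])\Bigr)\\
+\frac12\sum_\mu\Bigl(m([l_\mu^\dagger,x])m(l_\mu)+m(l_\mu^\dagger)m([x,l_\mu])\Bigr).
\end{multline*}
Averages commute up to $O(1/N)$, so this equals $\sum_\alpha m(\hat b_\alpha)m(i[e_\alpha,x])+O(1/N)$.

Now fix $\ell$ and omit it. Put $\Gamma=\Gamma(m(b))$, $A=S(x)$, $T=S(j^\dagger j)$, $B=[A,\Gamma]$ and $E=[T,\Gamma]$. By \eqref{eq:diff}, $B$ and $E$ are $O(1)$, while $[\Gamma,B]$ and $[\Gamma,E]$ are $O(1/N)$. Since $\sum_kj^{\dagger(k)}Aj^{(k)}=S(\mathcal Dx)+\frac12\{T,A\}$, the jumps $J^k$ contribute to $\lin[A]$ the operator
\[
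\Gamma S(\mathcal Dx)\Gamma+\tfrac12(\Gamma TB-BT\Gamma)
=\Gamma S(\mathcal Dx)\Gamma+\tfrac12\bigl(\Gamma[T,B]+[\Gamma,B]T-BE\bigr).
\]
The Jacobi identity gives $[T,B]=[[T,A],\Gamma]+[A,E]=[A,E]+O(1)$. The contribution is therefore
\[
\Gamma^2S(\mathcal Dx)+\tfrac12\Gamma[A,E]+O(1).
\]
For $C^{1,1}$ rate functions, $[A,E]=O(1)$ by Lemma~\ref{lem:diff}. Otherwise, the corresponding term of $K$ is $K_\ell=\frac i4(\Gamma E+E\Gamma)=\frac i2\Gamma E+O(1/N)$. Then $i[K_\ell,A]=\frac12\Gamma[A,E]+O(1)$, and subtracting it removes the middle term. Division by $N$ completes the proof. \qed

\subsection{Lemmas \ref{lem:rem} and \ref{lem:gron}}
\begin{proof}[Proof of Lemma~\ref{lem:rem}]
Consider one triple $(\gamma,b,\mathcal M)$, and put $y=\mathcal Mx$ and $r_0=\rho_t(b)$. Define the divided differences by
\[
\gamma^{[1]}(r)=\int_0^1\gamma'(r_0+u(r-r_0))\,du=\gamma'(r_0)+(r-r_0)\gamma^{[2]}(r).
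\]
Then
\[
\sqrt N\bigl(\gamma(m(b))m(y)-\gamma(r_0)\rho_t(y)\bigr)=\gamma(r_0)F(y)+F(b)\gamma^{[1]}(m(b))m(y).
\]
We have $\partial_tF_t(x)=-\sqrt Nf_{\rho_t}(x)$. By Lemma~\ref{lem:avg} and \eqref{eq:Q}, $R_t(x)$ is therefore, up to $O(N^{-1/2})$, the sum over the triples of
\begin{multline}\label{eq:Rform}
F(b)\bigl[\gamma^{[1]}(m(b))m(y)-\gamma'(r_0)\rho_t(y)\bigr]\\
=N^{-1/2}F(b)\bigl[\gamma^{[1]}(m(b))F(y)+\rho_t(y)\gamma^{[2]}(m(b))F(b)\bigr].
\end{multline}
The bracket on the left is $\simeq0$. Hence $\|R_t(x)\|_t\le C\eN$ and $\|\N^{-1/2}U_t(x)\|\le C$. The second bound in i) follows by taking the adjoint. The third follows from Lemmas~\ref{lem:diff} and~\ref{lem:avg}.

For $C^{1,1}$ rate functions, $\gamma^{[1]}$ and $\gamma^{[2]}$ are bounded. Functions of $m(b)$ commute with $F(b)$. So the right-hand side of \eqref{eq:Rform} and Lemma~\ref{lem:weight} i) give $\|R_t(x)\N^{-1}\|\le CN^{-1/2}$, which is ii). For $C^{2,1}$ rate functions, both $\gamma^{[1]}$ and $\gamma^{[2]}(r)=\int_0^1(1-u)\gamma''(r_0+u(r-r_0))\,du$ are uniformly Lipschitz. This gives iii).
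\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gron}]
Let $Z_t=(\partial_t+\tlin)[V_t]$. By \eqref{eq:leibniz},
\begin{equation}\label{eq:Z}
NZ_t=\sum_\alpha\{F_t(e_\alpha),U_t(e_\alpha)\}+O(1).
\end{equation}
Lemma~\ref{lem:rem} i) gives $NZ_t\le C\N_t$. As the semigroup is positive, $e^{-Cs}e^{s\tlin}[\N_{t+s}]$ is nonincreasing in $s$.

The same lemma gives $NZ_t=2\sum_\alpha U_t(e_\alpha)F_t(e_\alpha)+O(1)$. With Lemma~\ref{lem:weight} i), this yields $\|NZ_t\N_t^{-1}\|\le C$, that is, $Z_t^2\le C(V_t+1/N)^2$. By \eqref{eq:leibniz},
\[
(\partial_t+\tlin)[V_t^2]\le\{V_t,Z_t\}+C/N\le V_t^2+Z_t^2+C/N\le C(V_t^2+1/N),
\]
and the second bound follows in the same way.
\end{proof}

\subsection{Proposition \ref{prop:long}}
In regime (A), the claims follow from Lemma~\ref{lem:gron} and the boundedness of $Q_t$. In (B) and (C) we may assume that $N$ is large, since $1\le\N_t\le CN$.

Write $Q_te_\alpha=\sum_{\alpha'}q_{\alpha\alpha'}(t)e_{\alpha'}$. By Lyapunov's theorem for stable matrices, we can choose the basis, $\kappa>0$ and $t_0$ so that $q(t)+q(t)^T\le-2\kappa$ for $t\ge t_0$. This proves the bound on $X_{s,t}$. Next, insert \eqref{eq:R} in \eqref{eq:Z}. The terms containing $Q_t$ add up to at most $-2\kappa NV_t$. For the others we use $\{F,R\}\le\kappa F^2+R^2/\kappa$ and Lemma~\ref{lem:rem} ii). The result is
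\begin{equation}\label{eq:lyap}
Z_t\le-\kappa V_t+C_1V_t^2+C_1/N\qquad(t\ge t_0).
\end{equation}
It remains to control the part of the spectrum where $V_t$ is not small. We will use that, for $B\ge0$ and a projection $P$,
\begin{equation}\label{eq:pinch}
B\le2PBP+2P^\perp BP^\perp,\qquad P^\perp=1-P .
\end{equation}

\paragraph{Regime (B).}
Let $\phi_s$ be the flow of \eqref{eq:mf}, and let $v(\rho)=\sum_\alpha(\rho(e_\alpha)-\rho_*(e_\alpha))^2$. On a small sublevel set of $v$, this function decays exponentially along the flow. By compactness of $\St$, all trajectories enter that set within a common time. We can therefore fix $T$ such that $e^{-\kappa T}\le1/8$ and $v\circ\phi_T\le v/8$ on $\St$. Put $B_t=e^{T\lin}[V_{t+T}]$. By \eqref{eq:lyap} and Lemma~\ref{lem:gron},
\begin{equation}\label{eq:B1}
B_t\le\tfrac18V_t+C_T(V_t^2+1/N)\qquad(t\ge t_0).
\end{equation}
We claim that for each $\epsilon>0$ there are $t_1\ge t_0$ and $N_1$ such that
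\begin{equation}\label{eq:B2}
B_t\le\tfrac18V_t+\epsilon\qquad(t\ge t_1,\ N\ge N_1).
\end{equation}
This is a mean-field limit in norm, in the spirit of Ref.~\cite{DW}.

To prove it, let $g$ be a real polynomial of degree $k$ in the coordinates $\rho(e_\alpha)$. Let $\hat g$ be the symmetrically ordered polynomial in the $m(e_\alpha)$. Then
\begin{equation}\label{eq:deF}
\hat g\le\max_\St g+C_g/N,
\end{equation}
where $C_g$ is uniform for bounded degree and coefficients. Indeed, the largest eigenvalue of $\hat g$ is attained in a permutation-invariant state. Up to $O(1/N)$, we may keep only the terms of $\hat g$ that involve distinct particles. Then \eqref{eq:deF} follows from the quantum de Finetti theorem \cite{CKMR}: the $k$-particle marginal of a permutation-invariant state is within $O(d^2k/N)$, in trace norm, of a mixture of states $\rho^{\otimes k}$.

The function $(s,\rho)\mapsto v(\phi_{T-s}\rho)$ is $C^1$ near $[0,T]\times\St$, and is annihilated by $\partial_s+f\cdot\nabla$. Given $\eta>0$, approximate it in $C^1$ by a polynomial $g_s(\rho)$ in $s$ and $\rho$, so that on $[0,T]\times\St$
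\[
|g_s-v\circ\phi_{T-s}|\le\eta,\qquad|(\partial_s+f\cdot\nabla)g_s|\le\eta .
\]
By \eqref{eq:leibniz}, $\lin$ acts on products of averages as a derivation, up to $O(1/N)$. Apply Lemma~\ref{lem:avg}, and replace the $\gamma_p$ by sufficiently close uniform polynomial approximations. We find that $(\partial_s+\lin)[\hat g_s]$ is within $\eta+O(1/N)$ of $\hat r_s$, where $r_s$ is a polynomial with $|r_s|\le2\eta$ on $\St$. By \eqref{eq:deF},
\[
\|e^{T\lin}[\hat g_T]-\hat g_0\|\le3T\eta+O(1/N).
\]
Using \eqref{eq:deF} for $v-g_T$ and for $g_0-v/8$, we get
\[
e^{T\lin}[\hat v]\le\hat v/8+(3T+2)\eta+O(1/N).
\]
Since $\|V_t-\hat v\|\to0$ as $t\to\infty$, uniformly in $N$, this proves \eqref{eq:B2}.

Take $\epsilon=1/(64C_T)$, and let $P$ be the spectral projection of $V_t$ on $[0,8\epsilon]$. In \eqref{eq:pinch}, bound $PB_tP$ by \eqref{eq:B1} and $P^\perp B_tP^\perp$ by \eqref{eq:B2}. This gives
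\begin{equation}\label{eq:contract}
e^{T\lin}[V_{t+T}]\le\tfrac12V_t+2C_T/N\qquad(t\ge t_1,\ N\ge N_1).
\end{equation}
By iteration, $e^{nT\lin}[V_{t_1+nT}]\le V_{t_1}+4C_T/N$ for all $n$. Lemma~\ref{lem:gron} covers $[0,t_1]$ and the last incomplete step. For a stationary state, \eqref{eq:contract} with $\rho_t\equiv\rho_*$ gives $\omega(\hat v)\le4C_T/N$.

\paragraph{Regime (C).}
\emph{Step 1: conjugation by $e^{zNV_t}$.} We begin with a standard locality estimate (see, e.g., Ref.~\cite{AKL}). The operator $A=NV_t$ is a sum of terms acting on at most two particles. The terms that involve a given particle have total norm at most a constant $g_0$. Hence $\|\mathrm{ad}_A^n(a^{(k)})\|\le(2g_0)^nn!\,\|a\|$, and
\[
\|e^{zA}a^{(k)}e^{-zA}-a^{(k)}\|\le4g_0|z|\,\|a\|\qquad(z\in\mathbb C,\ 4g_0|z|\le1).
\]
The same bound holds for $m(a)$. The function $\Gamma_\ell$ extends holomorphically to a complex neighbourhood of $I_\ell$. For small $|z|$, the resolvent of $e^{zA}m(b_\ell)e^{-zA}$ is uniformly bounded on a fixed contour around $I_\ell$ in that neighbourhood. By Cauchy's formula, $e^{zA}\Gamma_\ell(m(b_\ell))e^{-zA}=O(1)$. This is the only use of analyticity.

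Consider the entire function
\[
\mathcal K(z)=e^{-zA/2}\,(\partial_t+\lin)[e^{zA}]\,e^{-zA/2}.
\]
Its part coming from $\lin$ consists of conjugates of $H$ and of products of conjugates of $J^\dagger$ and $J$. Its part coming from $\partial_t$ is $z\int_{-1/2}^{1/2}e^{uzA}\dot Ae^{-uzA}du$, where $\dot A=S(a)$ for a bounded matrix $a$. So there are $z_0,C_0>0$, independent of $N$ and $t$, with $\|\mathcal K(z)\|\le C_0N$ for $|z|\le2z_0$. In particular,
\begin{equation}\label{eq:rough}
(\partial_t+\lin)[e^{z_0NV_t}]\le C_0Ne^{z_0NV_t}.
\end{equation}
Moreover $\mathcal K(0)=0$ and $\mathcal K'(0)=NZ_t$. Cauchy's estimates give $\mathcal K(z)\le zNZ_t+C_2Nz^2$ for $0\le z\le z_0$. By \eqref{eq:lyap}, for $t\ge t_0$,
\begin{equation}\label{eq:fine}
(\partial_t+\lin)[e^{zNV_t}]\le zN\bigl(-\kappa V_t+C_1V_t^2+C_1/N+C_2z\bigr)e^{zNV_t}.
\end{equation}
The right-hand side is a function of $V_t$ alone.

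\emph{Step 2: a short time interval.} Put $v_0=\kappa/(8C_1)$. Fix $z\in(0,z_0/2]$ with $C_2z\le\kappa v_0/16$, and let $N$ be so large that $C_1/N\le\kappa v_0/16$. On the spectral interval $[v_0/2,4v_0]$, the bracket in \eqref{eq:fine} is at most $-\kappa v_0/8$. Elsewhere it is bounded. With $a_0=z\kappa v_0/8$ we get
\begin{equation}\label{eq:fine2}
(\partial_t+\lin)[e^{zNV_t}]\le-a_0Ne^{zNV_t}+CN\bigl(e^{zv_0N/2}+e^{-2z_0v_0N}e^{z_0NV_t}\bigr).
\end{equation}
Let $P_t$ and $\Pi_t$ be the spectral projections of $V_t$ on $[0,v_0]$ and on $(4v_0,\infty)$. Let $\varphi$ be a state with $\varphi(P_t)=1$, where $t\ge t_0$. Put $\varphi_s=\varphi\circ e^{s\lin}$ and $s_0=z_0v_0/C_0$. For $s\le s_0$, \eqref{eq:rough} gives $\varphi_s(e^{z_0NV_{t+s}})\le e^{2z_0v_0N}$. Then \eqref{eq:fine2} gives
\[
\varphi_{s_0}(e^{zNV_{t+s_0}})\le e^{(zv_0-a_0s_0)N}+Ce^{zv_0N/2}.
\]
By Markov's inequality, there is $c_1>0$ such that
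\[
\sup_{s\le s_0}\varphi_s(\Pi_{t+s})\le e^{-c_1N},\qquad\varphi_{s_0}(P_{t+s_0}^\perp)\le Ce^{-2c_1N}.
\]

\emph{Step 3: iteration.} The gentle measurement lemma \cite{Winter} states that conditioning a state on a projection of probability $1-\epsilon$ changes it by $O(\sqrt\epsilon)$ in norm. So $\varphi_{s_0}$ is within $Ce^{-c_1N}$ of a state supported on $P_{t+s_0}$, to which Step 2 applies again. The dynamics contracts the norm distance between states, so the errors add. For every state supported on $P_{t_0}$ we obtain
\[
\varphi_s(\Pi_{t_0+s})\le C(1+s)e^{-c_1N}\qquad(s\ge0).
\]
Set $c_*=c_1/2$. For $s\le e^{c_*N}$ the right-hand side is at most $C/N$. By \eqref{eq:pinch} and $P_{t_0}^\perp\le V_{t_0}/v_0$,
\[
e^{s\lin}[\Pi_{t_0+s}]\le C/N+2P_{t_0}^\perp\le C\N_{t_0}/N .
\]
Finally, \eqref{eq:lyap} implies $Z_t\le-\frac\kappa2V_t+C\Pi_t+C/N$. Integrating this inequality gives $e^{s\lin}[V_{t_0+s}]\le C\N_{t_0}/N$ for $s\le e^{c_*N}$. Lemma~\ref{lem:gron} covers $[0,t_0]$. \qed

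\subsection{Proposition \ref{prop:weyl}}
\paragraph{An exact identity.}
Fix $s$ and $y$. Write $F=F_s(y)$, $\tau_u(A)=e^{iuF}Ae^{-iuF}$ and $A'=i[F,A]$. The operator $\Theta(u)=\tlin[e^{iuF}]e^{-iuF}$ equals
\[
i(\tilde H-\tau_u\tilde H)+\sum_J\Bigl(J^\dagger\tau_u(J)-\tfrac12J^\dagger J-\tfrac12\tau_u(J^\dagger J)\Bigr),\qquad\tilde H=H-K .
\]
It vanishes at $u=0$, where its derivative is $i\tlin[F]$. Differentiating the formula gives
\[
\frac{d\Theta}{du}=\tau_u(i\tlin[F])-\sum_J(\tau_uJ-J)^\dagger\tau_u(J')=\tau_u(i\tlin[F])-\int_0^uG(u',u)\,du',
\]
where $G(u',u)=\sum_J\tau_{u'}(J')^\dagger\,\tau_u(J')$. For $y=x_s$ we also have
\[
\frac d{ds}W_s(x_s)=i\int_0^1\tau_u\Bigl(\frac d{ds}F_s(x_s)\Bigr)du\;W_s(x_s),
\]
and $(\frac d{ds}+\tlin)[F_s(x_s)]=R_s(x_s)$ by \eqref{eq:R}. Adding the two contributions gives \eqref{eq:zeta}, with
\begin{equation}\label{eq:zetaform}
\zeta_s(y)=i\int_0^1e^{iuF}R_s(y)e^{i(1-u)F}du-\int_0^1\!du\int_0^u\!du'\,\bigl(G(u',u)-D_s(y)\bigr)e^{iF}.
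\end{equation}

\paragraph{Proof of i).}
By Lemma~\ref{lem:weight} ii) and Lemma~\ref{lem:rem} i), the first term of \eqref{eq:zetaform} has $\|\cdot\|_s$ norm at most $C\eN r(1+r)^2$. For the second term, we have $J_\mu'=m(i[y,l_\mu])$ and, by \eqref{eq:diff},
\[
\sqrt N\,(J_\ell^k)'=(i[y,j_\ell])^{(k)}\,\Gamma_\ell(m(b_\ell))-i\,j_\ell^{(k)}\sum_\nu m(y_\nu)\,(\Gamma_\ell)_\nu(m(b_\ell)).
\]
The map $\tau_u$ only rotates the matrices in these expressions. In $G$, the two factors that carry the index $k$ are adjacent, so the sum over $k$ produces an average operator. Thus $r^{-2}G$ is the sum of a bounded number of products of at most five factors. Each factor is of the form $m(a)$ or $g(m(b))$, with bounded $a$ and $b=b^\dagger$, and with $g$ one of the $\Gamma_\ell$, $(\Gamma_\ell)_\nu$.

Let $\bar G$ be obtained from $G$ by replacing $m$ with $\rho_s$ in every factor. Then $r^{-2}G\simeq r^{-2}\bar G$. Undoing the rotations changes each matrix $a,b$ by $O(r/\sqrt N)$. Replacing $(\Gamma_\ell)_\nu$ with $\nu\Gamma_\ell'$ changes this function by $O(w(1/N))$. After these two changes $\bar G$ becomes $D_s(y)$, because $-i\sum_\nu\nu y_\nu=i[y,b_\ell]$. Hence
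\begin{equation}\label{eq:Gbar}
|\bar G-D_s(y)|\le Cr^2\bigl(w(r/\sqrt N)+w(1/N)\bigr).
\end{equation}
It follows that $\|\N_s^{-1/2}(G-D_s(y))\|\le C\eN r^2(1+r)$, which proves i).

\paragraph{Proof of ii).}
Now $w$ is linear. Put $M=\varphi(\N_s)$, $\chi=\chi(y)$ and $\chi^1=\chi^1(y)$. For bounded $a$, both $|\varphi(F_s(a)e^{iF})|$ and $|\varphi(e^{iF}F_s(a))|$ are at most $C\chi^1$.

The functions $g$ appearing in $G$ are bounded in $C^{1,1}$. By Taylor's formula, each factor $B$ of $r^{-2}G$ has an expansion
\[
B=\bar B+N^{-1/2}F_s(a)+E,\qquad\|a\|\le C,\quad\|E\|_s\le C/N .
\]
This property passes to products, since $B_1\simeq\bar B_1$ and $B_2\simeq\bar B_2$ imply $\|(B_1-\bar B_1)(B_2-\bar B_2)\|_s\le C/N$. Moreover $|\varphi(Ee^{iF})|\le CM(1+r)/N$, by Lemma~\ref{lem:weight} ii). Together with \eqref{eq:Gbar}, this bounds the expectation of the second term of \eqref{eq:zetaform} by
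\[
CN^{-1/2}(r^3|\chi|+r^2\chi^1)+CMr^2(1+r)/N .
\]

For the first term, apply Lemma~\ref{lem:rem} iii) to $y/r$. By \eqref{eq:shift},
\[
e^{iuF}F_s(a)g(m(a))F_s(a')e^{i(1-u)F}=\bigl(F_s(a_u)+\varsigma\bigr)\,T\,\bigl(F_s(a'_{u-1})+\varsigma'\bigr).
\]
Here $\varsigma,\varsigma'$ are scalars of size $O(r)$, and $T=g(m(a_u))e^{iF}=e^{iF}g(m(a_{u-1}))$. The term with two fluctuation operators has expectation $O(M)$. In each of the other three terms, choose the form of $T$ that puts $g$ at an end of the product. Then replace $g(m(\cdot))$ by the scalar $g(\rho_s(\cdot))$. This changes the expectation by $O(MN^{-1/2})$ times the scalar prefactor. The expectation of the whole product is thus at most
\[
C\bigl(M+r\chi^1+r^2|\chi|+M(r+r^2)N^{-1/2}\bigr).
\]
This bound also covers the $O(1)$ remainder in Lemma~\ref{lem:rem} iii). Multiplying by $rN^{-1/2}$ and using $r^2\le r+r^3$, we obtain ii). \qed

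\section{The retrieval fixed point of the Hopfield network}\label{app:B}

\subsection{Existence and stability}
We keep $\Omega\ne0$ fixed and let $\beta\to\infty$. The fixed points of \eqref{eq:hopmf} are given by
\[
m_x=0,\qquad m_y=-4\Omega m_z/\ch,\qquad m_z(1+8\Omega^2\ch^{-2})=\tanh\beta m_z .
\]
In the last equation, the left-hand side is the larger one at $m_z=1$. For large $\beta$, it is the smaller one at $m_z=1/2$. So there is a solution $m_z\in(1/2,1)$, and it has $\ch\ge e^{\beta/2}/2$. Since $\tanh^2\beta m_z=1-\ch^{-2}$, we get $m_z=1+O(\ch^{-2})$ and
\begin{equation}\label{eq:length}
|\vec m|^2=\frac{(1-\ch^{-2})(1+16\Omega^2\ch^{-2})}{(1+8\Omega^2\ch^{-2})^2}=1-\ch^{-2}+O(\ch^{-4}).
\end{equation}
This is less than one, so $\vec m$ defines a state $\rho_*$. Put $\beta'=\beta(1-m_z\tanh\beta m_z)=O(\beta\ch^{-2})$. The Jacobian of \eqref{eq:hopmf} at this point is
\[
\begin{pmatrix}-\ch/2&0&0\\0&-\ch/2&-2\Omega(1-\beta+\beta')\\0&2\Omega&-\ch(1-\beta')\end{pmatrix}
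=-\ch\,\Bigl[\mathrm{diag}\bigl(\tfrac12,\tfrac12,1\bigr)+O(\beta/\ch)\Bigr].
\]
Hence $\rho_*$ is stable for large $\beta$.

\subsection{The transverse variance}
We have $Q_{\rho_*}\sigma_x=-\frac\ch2\sigma_x$, so that $\Sigma_*(\sigma_x)=D_{\rho_*}(\sigma_x)/\ch$. Write $\Gamma_\pm=e^{\pm\beta m_z/2}/\sqrt2$. Using $[\sigma_x,\sigma_\pm]=\mp\sigma_z$ and $i[\sigma_x,\sigma_z]=2\sigma_y$ in \eqref{eq:D}, we find
\[
k_\pm=\pm\Gamma_\pm(-i\sigma_z+\beta m_y\sigma_\pm),\qquad
k_\pm^\dagger k_\pm=\Gamma_\pm^2\Bigl(1-\beta m_y\sigma_y+\beta^2m_y^2\,\frac{1\mp\sigma_z}2\Bigr).
\]
Therefore
\[
\Sigma_*(\sigma_x)=1-\beta m_y^2\,(1-\beta'/2)=1-16\beta\Omega^2\ch^{-2}+O(\beta^2\ch^{-4}).
\]
Comparison with \eqref{eq:length} gives
\[
|\vec m|^2-\Sigma_*(\sigma_x)=\ch^{-2}\bigl(16\beta\Omega^2-1+O(\beta^2e^{-\beta})\bigr).
\]
This is positive for large $\beta$, which proves \eqref{eq:squeeze}.

\end{document}
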